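# EDGE-DISJOINT HOP-CONSTRAINED PATHS AND POLYHEDRA: A SHORT PROOF FOR $L=2,3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with two terminals $s$ and $t$, and let $L\in\{2,3\}$. Huygens, Mahjoub, and Pesneau proved that the trivial, $st$-cut, and $L$-path-cut inequalities describe the convex hull of the edge sets containing two edge-disjoint $st$-paths of length at most $L$. We give a one-page proof of this theorem. It treats both values of $L$ together and also yields the known extension to any number $k\ge1$ of paths. The proof uses a network in which every edge of $G$ is a single arc, and it assumes only the max-flow min-cut theorem and the integrality of network flows.

**Key words.** edge-disjoint paths, hop-constraints, polytope, network flow, line graph

**AMS subject classifications.** 90B10, 90C27, 90C57

## 1. Introduction

Let $G=(N,E)$ be a graph with two distinct nodes $s$ and $t$, and let $k\ge1$ and $L\ge2$ be integers. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. We call $F\subseteq E$ a *solution* if it contains $k$ edge-disjoint $L$-$st$-paths. Solutions model networks in which a short route between the terminals survives any $k-1$ edge failures. For $k=2$, finding a cheapest solution is the *two edge-disjoint hop-constrained paths problem* (THPP).

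Let $P_k(G,L)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the solutions. Two kinds of cuts appear in its description. An *$st$-cut* is the set $\delta(W)$ of edges with exactly one endnode in $W$, where $s\in W\subseteq N\setminus\{t\}$. For the second kind, partition $N$ into nonempty classes $V_0,\dots,V_{L+1}$ with $s\in V_0$ and $t\in V_{L+1}$. The edges joining classes whose indices differ by at least 2 form an *$L$-path-cut*. Write $x(F)=\sum_{e\in F}x(e)$, and let $Q_k(G,L)$ be the set of all $x\in\mathbb R^E$ such that

$$x(\delta(W))\ge k\quad\text{for every $st$-cut }\delta(W),\tag{1.1}$$

$$0\le x(e)\le1\quad\text{for every }e\in E,\tag{1.2}$$

$$x(T)\ge k\quad\text{for every $L$-path-cut }T.\tag{1.3}$$

The main theorem of Huygens, Mahjoub, and Pesneau [5, Theorem 3.1] states that $P_2(G,L)=Q_2(G,L)$ for $L=2,3$. Their proof determines the coefficients of an arbitrary facet through fifteen lemmas. In this paper, we prove the equality for $L=2,3$ and all $k$ by writing each point of $Q_k(G,L)$ directly as a convex combination of solutions.

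The statement is known in this generality, and our contribution is the proof. Dahl [2] introduced the $L$-path-cut inequalities and treated a single path for $L\le3$. The equality for all $k$, conjectured in [5], was proved for $L=2$ by Dahl, Huygens, Mahjoub, and Pesneau [3]. For $L=3$ it was proved by Bendali, Diarrassouba, Mahjoub, and Mailfert [1], whose work is the closest to ours.

Flows have long been used for these problems. Itai, Perl, and Shiloach [6] find a maximum family of edge-disjoint $3$-$st$-paths in polynomial time. Mahjoub and McCormick [8] reduce flow and cut problems with length bound at most 3 to ordinary ones. The network used in [5, Lemma 2.1] has two copies of each nonterminal node, and, as we recall it, so does the network on which the proof in [1] rests. In that network an edge $uv$ between nonterminals becomes two arcs. Arc-disjoint paths then need not be edge-disjoint in $G$, and a flow with capacities $x$ may put a load of $2x(uv)$ on $uv$. An additional rerouting argument is needed to repair this.

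We use instead an oriented subgraph of the line graph, with each node split into an arc. Every edge of $G$ then occurs exactly once, so capacities, cuts, and disjointness carry over unchanged. The proof needs no rerouting, no analysis of facets or dimension, and no prior integer programming formulation. Passing to the line graph and splitting nodes are classical devices [4], [9]. Our three classes of edges correspond to the neighbors of $s$, the neighbors of $t$, and the remaining nodes in the setting of node-disjoint paths of length at most 4, for which Lovász, Neumann-Lara, and Plummer [7] proved a Menger-type theorem.

Section 2 states the theorem and the two facts on flows that we use. Section 3 contains the network and two lemmas, section 4 the proof, and section 5 some remarks.

We close this section with conventions. Graphs are finite, undirected, and loopless, and parallel edges are allowed. Paths do not repeat nodes. We write $\delta(v)$ for the set of edges incident to $v$, and $G-C$ for $(N,E\setminus C)$. In a digraph with arc capacities, a *$k$-flow* is a nonnegative flow of value $k$ from $s$ to $t$ that respects the capacities.

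## 2. The polytope for $L=2,3$

The following is the result to be proved. The case $k=2$ is [5, Theorem 3.1].

THEOREM 2.1. *For every graph $G$, every $k\ge1$, and $L\in\{2,3\}$, we have $P_k(G,L)=Q_k(G,L)$.*

We rely on two textbook facts about digraphs with finite nonnegative capacities; see [4] and [9, Chapters 10, 11, and 13].

**(F1)** If every arc set that meets all directed $st$-paths has total capacity at least $k$, then a $k$-flow exists.

**(F2)** If the capacities are integers, then every $k$-flow is a convex combination of integer $k$-flows. In an acyclic digraph, an integer $k$-flow is the sum of the incidence vectors of $k$ directed $st$-paths.

Fact (F1) is the max-flow min-cut theorem. Fact (F2) follows from the total unimodularity of node-arc incidence matrices and from path decomposition.

## 3. Structural properties

From now on, $L\in\{2,3\}$. Define the *rank* of an edge $e\in E$ by

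$$r(e)=\begin{cases}1&\text{if }e\in\delta(s),\\ L&\text{if }e\in\delta(t)\setminus\delta(s),\\ 2&\text{otherwise.}\end{cases}$$

We construct a digraph $D$ whose nodes are $s$, $t$, and two new nodes $e^-,e^+$ for each $e\in E$. For each $e\in E$ there is an arc $(e^-,e^+)$. We identify this arc with $e$, so that $E$ is also a set of arcs of $D$. The remaining arcs, called *links*, are

- $(s,e^-)$ for $e\in\delta(s)$;
- $(e^+,t)$ for $e\in\delta(t)$;
- $(e^+,f^-)$ whenever $e$ and $f$ share an endnode in $G$ and $r(e)<r(f)$.

No arc enters $s$ or leaves $t$, and links of the third type increase the rank. Hence $D$ is acyclic. The *trace* of a directed path of $D$ is the set of its arcs that belong to $E$.

LEMMA 3.1. (i) *The edge set of every $L$-$st$-path of $G$ is the trace of a directed $st$-path of $D$.*

(ii) *The trace of every directed $st$-path of $D$ contains an $L$-$st$-path of $G$.*

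*Proof.* (i) On an $L$-$st$-path, only the first edge is incident to $s$ and only the last is incident to $t$. The sequence of ranks is therefore $(1)$, $(1,L)$, or $(1,2,3)$. It is strictly increasing in each case, so all the required links exist.

(ii) Let $e_1,\dots,e_q$ be the trace, in the order of traversal. The ranks strictly increase and lie in $\{1,\dots,L\}$, so $q\le L$. Moreover, $e_1\in\delta(s)$, $e_q\in\delta(t)$, and consecutive edges share an endnode. Thus the trace forms a connected subgraph of $G$ that contains $s$ and $t$ and has at most $L$ edges. Any $st$-path in this subgraph is an $L$-$st$-path. ∎

A trace need not itself be a path: for $L=3$, it may be $\{su,uv,ut\}$. This does no harm, because a solution only has to *contain* the required paths. Allowing such traces is what lets one arc serve both directions of the edge $uv$.

The second lemma uses the distance partition found in the proof of [5, Theorem 2.2]. We give the argument in full.

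LEMMA 3.2. *If $C\subseteq E$ meets every $L$-$st$-path, then $C$ contains an $st$-cut or an $L$-path-cut.*

*Proof.* Let $W$ be the set of nodes reachable from $s$ in $G-C$. If $t\notin W$, then $C$ contains the $st$-cut $\delta(W)$.

Otherwise, a shortest $st$-path of $G-C$ exists and has at least $L+1$ edges. For $i=0,\dots,L$, let $V_i$ consist of the nodes at distance $i$ from $s$ in $G-C$, and put all other nodes in $V_{L+1}$. The shortest path visits every class, and $t\in V_{L+1}$. An edge of $G-C$ cannot join two classes whose indices differ by 2 or more. Hence $C$ contains the $L$-path-cut of this partition. ∎

## 4. Proof of Theorem 2.1

Every $L$-$st$-path meets every $st$-cut. It also meets every $L$-path-cut, since a path avoiding that cut advances by at most one class per edge and so needs at least $L+1$ edges. A solution therefore has at least $k$ edges in each of these cuts, which gives $P_k(G,L)\subseteq Q_k(G,L)$.

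Conversely, let $x\in Q_k(G,L)$. In $D$, give each arc $e\in E$ capacity $x(e)$ and each link capacity $k$. Consider an arc set $C$ that meets all directed $st$-paths. If $C$ contains a link, its capacity is at least $k$. If not, then $C\subseteq E$, and $C$ meets every $L$-$st$-path of $G$ by Lemma 3.1(i). Lemma 3.2 and (1.1)–(1.3) then give $x(C)\ge k$. By (F1), there is a $k$-flow $\phi$. Its restriction $y$ to $E$ satisfies $y\le x$.

Now raise the capacity of every arc of $E$ to 1. Since $x\le1$, $\phi$ is still a $k$-flow. By (F2), it is a convex combination of integer $k$-flows $\psi$, each of which is the sum of $k$ directed $st$-paths. As $\psi(e)\le1$ for $e\in E$, the traces of these $k$ paths are pairwise disjoint, and the restriction of $\psi$ to $E$ is the incidence vector of their union. By Lemma 3.1(ii), this union is a solution. Hence $y\in P_k(G,L)$.

It remains to raise $y$ to $x$. Fix $e\in E$, and add $e$ to every solution in a convex combination representing $y$. We obtain a point of $P_k(G,L)$ that equals 1 at $e$ and agrees with $y$ elsewhere. Since $y(e)\le x(e)\le1$, convexity allows us to replace $y(e)$ by $x(e)$ without leaving $P_k(G,L)$. Doing so for each edge in turn gives $x\in P_k(G,L)$. ∎

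## 5. Concluding remarks

We have derived the description of $P_k(G,L)$ for $L=2,3$ from a single flow. The integer programming formulation [5, Theorem 2.2] follows as a consequence. Indeed, a 0-1 point of $Q_k(G,L)=P_k(G,L)$ is a vertex of the unit cube, and so it must itself be the incidence vector of a solution.

The assumption $L\le3$ enters only in Lemma 3.1(i), which needs ranks in $\{1,\dots,L\}$ that increase along every $L$-$st$-path. For $L=4$ such ranks need not exist, because the paths $(s,u,v,w,t)$ and $(s,w,v,u,t)$ traverse $uv$ and $vw$ in opposite orders. The theorem itself fails for $L=4$ and $k=2$, as shown in [5, section 2].
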